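# Limits of Optimality Conditions for Constrained Least-Squares Fitting of Circles, Cylinders, and Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained least-squares circle, sphere, or cylinder is known to contact at least two input points. This leaves a search space of dimension one, two, or three, respectively. This paper shows that, for both inscribing and circumscribing fits, $n$ points can produce $\Omega(n)$, $\Omega(n^2)$, and $\Omega(n^3)$ strict local minima, each with a different set of contact points. No local optimality condition can discard any of them. For circles and spheres, these counts are within a constant factor of the number of all possible contact sets.

Two results on globally optimal spheres follow. For bounded $b$-bit input with $b\ge\log_2 n$, the objective can be minimized to within $2^{-b}$ in time $n^2b^{O(1)}$. In the other direction, the 3SUM problem reduces in randomized near-linear time to fitting one circumscribing sphere, even if only a coarse location of its center is required. The examples are worst-case constructions, not well-distributed samples of nearly perfect parts.

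## 1. Introduction

A datum is often computed by fitting an ideal shape to measured points. In constrained least-squares fitting, the shape minimizes the sum of its squared distances to the points while keeping all of them on one side. Shakarji and Srinivasan [1] proved that such a circle, sphere, or cylinder contacts at least two points, and that it may contact only two. They observed that the center of a circle or sphere therefore lies on a boundary between Voronoi cells, and proposed using this fact to find global optima.

Since the number two cannot be raised, two questions remain. Can some other optimality condition leave substantially fewer candidates? And can the global optimum be found in nearly linear time, as the smallest enclosing sphere can?

This paper answers the first question negatively, in the worst case, for conditions that hold at every local minimum of a circle or sphere fit. For cylinders, it shows that such conditions can leave cubically many candidates. On the second question, it shows that a near-linear algorithm for circumscribing spheres would give a near-linear randomized algorithm for 3SUM.

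Section 2 reviews earlier work, and Section 3 states the fitting problems. Section 4 constructs the local minima. Section 5 gives the algorithm for spheres, and Section 6 gives the reduction. Section 7 concludes with open problems.

## 2. Earlier Results on Local and Global Optima

Practical algorithms and heuristics for constrained least-squares circles and spheres were given in [2]. No worst-case lower bounds for these problems appear to have been published.

More is known for related criteria. The smallest enclosing sphere can be computed in linear time [3]. Chernov and Lesort [4] counted the local minima of unconstrained least-squares circles experimentally and found very few. Har-Peled [5] approximated the unconstrained objective within a factor $1+\varepsilon$ in time $O(n+\mathrm{poly}(\log n,1/\varepsilon))$. A construction of Edelsbrunner and Pach [6] gives quadratically many locally largest empty spheres.

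Three known ideas are used below:

- Two skew rows of points have a Voronoi diagram of quadratic size (see [7]).
- Sums of distances can be approximated by hierarchical series expansions, as in the fast multipole method [8].
- 3SUM is a standard source of geometric reductions [9]. Hashing puts it in a convolution form [10], which has also been used for a problem on enclosing balls [11].

3SUM was long conjectured to require time $n^{2-o(1)}$, but a truly subquadratic algorithm has recently been announced (see the references in [12]). No quadratic lower bound on running time is therefore claimed here. The reduction in Section 6 uses no conjecture and preserves the exponent of 3SUM, whatever that exponent is.

## 3. Fitting Circles, Cylinders, and Spheres

Let $D$ be a datum, that is, a center or an axis. Let $r_i(D)$ be its distance from the input point $p_i$. The best feasible radius is $r(D)=\max_i r_i(D)$ for a circumscribing fit and $r(D)=\min_i r_i(D)$ for an inscribing fit. In both cases the task is to minimize

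$$F(D)=\sum_{i=1}^n\bigl(r(D)-r_i(D)\bigr)^2. \tag{1}$$

The *contact set* of $D$ consists of the points with $r_i(D)=r(D)$. For circles and spheres, contact sets correspond to faces of the farthest-point or nearest-point Voronoi diagram. There are $O(n)$ faces in the plane and $O(n^2)$ in space [7]. Table 1 compares these bounds with the results of Section 4.

**Table 1.** Worst-case numbers of contact sets, for inscribing and for circumscribing fits.

| Shape | Datum parameters | Dimension left by two contacts | Contact sets at strict local minima, at least | All contact sets |
|---|---|---|---|---|
| Circle | 2 | 1 | $n-4$ \* | $O(n)$ |
| Sphere | 3 | 2 | $n^2/4-O(n)$ \* | $O(n^2)$ |
| Cylinder | 4 | 3 | $n^3/27-O(n^2)$ \* | not determined here |

\* Proved in Section 4.

All the constructions use points near the poles of the unit sphere. Given a sign $\sigma$ and an affine function $h(x,y)=h_0+h_1x+h_2y$ with small coefficients, define the *polar point*

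$$p(h,\sigma)=-(h_1,h_2,\sigma\zeta),\qquad \zeta=\sqrt{1+2h_0-h_1^2-h_2^2}.$$

For every $c=(x,y,z)$,

$$|c-p(h,\sigma)|^2=1+|c|^2+2h(x,y)+2\sigma\zeta z. \tag{2}$$

## 4. Inputs with Many Local Minima

Section 4.1 gives a test for local minima. It is applied to circles and spheres in Section 4.2 and to cylinders in Section 4.3.

### 4.1 A test for local minima

Consider finitely many $C^1$ functions $G_j$ of $d$ variables. Call a point a *corner* if exactly $d+1$ of them attain $\max_jG_j$ there, and the origin is interior to the convex hull of their gradients. The last condition means that these gradients span $\mathbb R^d$ and have a vanishing combination with positive coefficients.

**Lemma 1:** A corner is a strict local minimum of $\max_jG_j$. After a sufficiently small $C^1$ perturbation of the functions, there is a nearby corner with the same indices.

**Proof:** In every direction one of the $d+1$ functions has a positive derivative, and compactness bounds this derivative away from zero. This proves the first statement. The gradients are affinely independent, so the $d$ equations equating these functions have an invertible Jacobian. Their solution therefore persists. The remaining conditions are open. ■

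In this section, put $(a,\chi)=(1/2,+1)$ for a circumscribing fit and $(a,\chi)=(2,-1)$ for an inscribing fit. The input has $k$ *anchors* near $(0,0,\pm a)$, together with polar points whose functions have the form

$$h=w^2e+w(ux+vy).$$

The numbers $e,u,v$ are chosen first, and then $w\to0$.

**Lemma 2:** Suppose that, in suitable coordinates for the datum, the polar points have distances $r_j=1+w^2\eta_j+O(w^4)$ and the anchors have distances $r_i=a+w^2\eta_i+O(w^4)$. Here the functions $\eta$ do not depend on $w$, and the errors are in the $C^1$ norm on bounded sets. Let $\bar\eta$ be the mean of $\eta_i$ over the anchors, and put

$$G_j=\chi(\eta_j-\bar\eta).$$

Then, for small $w$, each corner of these functions gives a strict local minimum of $F$ whose contact set has the same indices.

**Proof:** For $r=1+O(w^2)$, the derivative of $\sum_i(r-r_i)^2$ with respect to $r$ is $2k(1-a)+O(w^2)$, which has sign $\chi$. Hence $F=\max_jF_j$, where $F_j=\sum_i(r_j-r_i)^2$, and the maximum is attained exactly at the contact points. Since

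$$F_j=k(1-a)^2+2k|1-a|\,w^2G_j+O(w^4),$$

Lemma 1 applies. ■

By Lemma 1, these minima also survive small movements of the input points. All the examples below can therefore be put in general position.

### 4.2 Circles and spheres

Take the anchors $(0,0,\pm a)$, and write the center as $(wX,wY,w^2Z)$. Equation (2) gives

$$\eta_j=e+uX+vY+\sigma Z+\tfrac12(X^2+Y^2),\qquad \bar\eta=\frac{X^2+Y^2}{2a}.$$

Thus $G_j=\chi(e+uX+vY+\sigma Z)-\frac{|1-a|}{2a}(X^2+Y^2)$. After rescaling $X$ and $Y$, a polar point can realize any function

$$(\text{affine function of }X,Y)\pm Z-X^2-Y^2. \tag{3}$$

For circles, omit the $y$-coordinate.

Let $L_i(X)=(2i+1)X-i(i+1)$ for $0\le i<m$. These are chords of the parabola $X^2$. At an integer $X=i$ with $0<i<m$, their maximum is $i^2$, attained only by $L_{i-1}$ and $L_i$.

**Theorem 1a:** For each $m\ge2$ and either type of fit, there are $m+3$ points whose circle fit has at least $m-1$ strict local minima with distinct contact sets.

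**Proof:** Use the functions $Z+2L_i(X)-X^2$ and the single function $-Z-X^2$. At $(X,Z)=(i,-i^2)$, with $0<i<m$, exactly three attain the maximum. Their gradients are $(2i\pm2,1)$ and $(-2i,-1)$. These span the plane, and their combination with coefficients $1,1,2$ vanishes. Apply Lemma 2. ■

**Theorem 1b:** For each $m\ge2$ and either type of fit, there are $2m+2$ points whose sphere fit has at least $(m-1)^2$ strict local minima with distinct contact sets.

**Proof:** Use the $2m$ functions

$$Z+2L_i(X)-X^2-Y^2,\qquad -Z+2L_j(Y)-X^2-Y^2. \tag{4}$$

At $(X,Y,Z)=(i,j,j^2-i^2)$, with $0<i,j<m$, exactly four attain the maximum. Their gradients are $(2i\pm2,-2j,1)$ and $(-2i,2j\pm2,-1)$. These span $\mathbb R^3$ and sum to zero. Apply Lemma 2. ■

### 4.3 Cylinders

A cylinder can also turn about the line joining the poles. In the next construction, the anchors push it to turn in one direction, and any one of $m$ further points can stop it. The grid of Theorem 1b reappears at every stop.

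**Theorem 1c:** For each $m\ge2$ and either type of fit, there are $3m+4$ points whose cylinder fit has at least $m(m-1)^2$ strict local minima with distinct contact sets.

**Proof:** Put $E_1=(\cos\theta,\sin\theta,0)$, $E_2=(-\sin\theta,\cos\theta,0)$, and $E_3=(0,0,1)$. Let the axis with local coordinates $(X,Y,Z,\theta)$ have direction $t$ and pass through $c$, where

$$t=E_2\cos wY+E_3\sin wY,\qquad c=wXE_1+w^2Z(E_3\cos wY-E_2\sin wY).$$

Since $c\perp t$, its squared distance from $p$ is $|p-c|^2-(p\cdot t)^2$. Write $u_\theta=u\cos\theta+v\sin\theta$ and $v_\theta=v\cos\theta-u\sin\theta$. For a polar point, expansion gives

$$\eta_j=e+u_\theta X+\sigma Z+\tfrac12X^2-\tfrac12(v_\theta+\sigma Y)^2.$$

Take the four anchors $(wf,-\chi wf,\pm a)$ and $(-wf,\chi wf,\pm a)$, with $f$ to be chosen. The terms linear in $X,Y,Z$ cancel in their mean, leaving

$$\bar\eta=\frac{f^2(1-\chi\sin2\theta)+X^2}{2a}-\frac{aY^2}{2}.$$

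Up to a common additive constant,

$$G_j=\chi\Bigl(e+u_\theta X-\sigma v_\theta Y+\sigma Z-\tfrac12v_\theta^2\Bigr)-\frac{|1-a|}{2}\Bigl(\frac{X^2}{a}+Y^2\Bigr)+\frac{f^2}{2a}\sin2\theta. \tag{5}$$

At $\theta=0$, after rescaling $X$ and $Y$, these are the functions in Eq. (3). Choose $2m$ polar points that realize Eq. (4). Next choose $f$ so large that $\partial G_j/\partial\theta>0$ at all $(m-1)^2$ corners. By Lemma 1, there is $\theta_*\in(0,1)$ such that these corners in $(X,Y,Z)$ persist for each fixed $\theta\in[0,\theta_*]$, still with positive $\theta$-derivatives.

Put $\delta=\theta_*/(4m)$ and $\theta_l=3l\delta$ for $1\le l\le m$. For each $l$, add a polar point with $\sigma=1$ and

$$(u,v,e)=\begin{cases}(R\cos\theta_l,\ R\sin\theta_l,\ \tfrac12R^2\sin^2\delta),&\chi=1,\\ (-R\sin\theta_l,\ R\cos\theta_l,\ \tfrac12R^2\cos^2\delta),&\chi=-1.\end{cases}$$

Let $J_l$ be its function in Eq. (5). As $R\to\infty$,

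$$J_l/R^2\longrightarrow\tfrac12\bigl(\sin^2\delta-\sin^2(\theta-\theta_l)\bigr) \tag{6}$$

in $C^1$ on bounded sets.

Fix $l$ and one of the corners at $\theta=\theta_l+\delta$. Number its four functions $G_1,\dots,G_4$, and consider the equations

$$G_1=G_2=G_3=G_4,\qquad (J_l-G_1)/R^2=0.$$

The limiting system is satisfied at this point, and its Jacobian is block triangular and invertible. So there is a nearby solution for large $R$. At that solution every other $J_{l'}$ tends to $-\infty$, by Eq. (6). Exactly five functions therefore attain the maximum.

A positive combination of $\nabla G_1,\dots,\nabla G_4$ at the limiting point is $(0,0,0,\mu)$ with $\mu>0$. The limit of $\nabla J_l/R^2$ is $(0,0,0,-\sin\delta\cos\delta)$. These five vectors span $\mathbb R^4$ and have a vanishing positive combination. This property is open and is unaffected by positive scaling of a vector. Hence the solution is a corner.

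Fix $R$ large enough for all $m(m-1)^2$ choices, and apply Lemma 2. ■

Other values of $n$ are obtained by adding polar points whose functions lie below the maximum at every corner.

## 5. A Global Algorithm for Spheres

Can the quadratically many candidates be searched in nearly quadratic time? Evaluating Eq. (1) directly at every Voronoi vertex can already take cubic time. The remedy is to write

$$F(c)=nr^2-2rS(c)+\sum_i|c-p_i|^2,\qquad S(c)=\sum_i|c-p_i|, \tag{7}$$

and to approximate $S$ by polynomials.

**Theorem 2:** Let $n$ distinct points with $b$-bit coordinates lie within distance 2 of the origin, where $b\ge\log_2n$. For either type of sphere fit, a center $c$ with $F(c)\le\inf F+2^{-b}$ can be computed in time $n^2b^{O(1)}$.

**Proof:** Each difference $|r-r_i|$ is at most 4, so $F$ is $O(n)$-Lipschitz. For a unit vector $u$ and $t\ge R\ge4$,

$$r_i(tu)=t-p_i\cdot u+O(1/R).$$

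Thus $F(tu)=F(Ru)+O(n/R)$. It suffices to search $[-R,R]^3$ for a suitable $R=2^{O(b)}$.

*Polynomial approximation.* Fix $s_0=2^{-O(b)}$ with $nRs_0$ much smaller than $2^{-b}$. Recursively split a cube of side $s$ into eight whenever $s>s_0$ and an input point lies within $10s$ of its center. There are $O(b)$ levels, with $O(n)$ cubes on each.

Consider an unsplit cube with center $o$. If $|o-p_i|>10s$, then throughout the cube

$$|c-p_i|=|o-p_i|\sqrt{1+q(c)},$$

where $q$ is quadratic and $|q|<1/5$. Truncating the binomial series after $O(b)$ terms gives error at most $s_0$. Otherwise $s\le s_0$, and the constant $|o-p_i|$ has error at most $s_0$.

Sum these approximations and round the coefficients. The resulting polynomial $\tilde S$ has degree $O(b)$, and using it in Eq. (7) changes $F$ by $O(nRs_0)$. This takes time $nb^{O(1)}$ per cube.

*Subdivision.* Each nearest-point or farthest-point Voronoi cell is an intersection of $n-1$ half-spaces. It has size $O(n)$ and can be constructed in $O(n\log n)$ arithmetic operations [7]. Cut the cells along with the cubes, discarding pieces of zero volume.

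On any one level, the pieces have $O(n^2)$ vertices in total. Indeed, a vertex interior to a cube is a vertex of an original cell, and each cell has $O(n)$ of these. On each face of a cube, the cells induce the diagram of an envelope of $n$ affine functions of two variables, which has size $O(n)$.

Cutting a convex polyhedron by a plane takes time linear in its size. Triangulating the final pieces therefore gives $O(n^2b)$ tetrahedra in time $n^2b^{O(1)}$.

*Minimization.* On a tetrahedron in the cell of $p_i$, minimize Eq. (7) with $\tilde S$ in place of $S$, subject to $r\ge0$ and $r^2=|c-p_i|^2$. There are four variables. For a fixed number of real variables, feasibility of polynomial equations and inequalities is decidable in time polynomial in their number, degree, and coefficient length [13]. Bisection on the value, and then on the coordinates, thus takes time $b^{O(1)}$. Return the best center found. ■

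## 6. Reducing 3SUM to a Circumscribing Sphere

Many local minima do not by themselves make the global minimum hard to find. This section shows that choosing among them can encode 3SUM. In that problem, three sets of at most $n$ integers in $[0,n^3]$ are given. The question is whether an element of the first and an element of the second sum to an element of the third.

**Theorem 3:** There is a constant $C_1$ with the following property. In randomized time $n(\log n)^{O(1)}$, a 3SUM instance can be converted into $n'=O(n\log^7n)$ distinct points, with $O(\log n)$-bit coordinates and within distance 2 of the origin. Their circumscribing fit attains its minimum, with radius $1+o(1)$. Either of the following decides the instance with probability at least $2/3$:

1. a center $c$ with $F(c)\le\min F+(n')^{-C_1}$;
2. a point within $1/\log^5n'$ of an optimal center.

Consequently, an $O(n^\gamma)$ algorithm for either task, with $\gamma\ge1$, gives a randomized $n^\gamma(\log n)^{O(1)}$ algorithm for 3SUM.

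Two rows of polar points will encode the first two sets. Interior points will encode the third by creating wells of $F$ along the $x$-axis.

### 6.1 A convenient form of 3SUM

A *grid instance of order $m$* consists of sets $A,B\subset[1/4,3/8)$ and $C\subset[1/2,3/4)$, each of size at most $m$, such that:

- all elements are multiples of a common number that is at least $m^{-5}$;
- the elements of $C$ lie within $m^{-3/2}$ of distinct multiples of $1/m$.

A *solution* is a pair $\alpha\in A$, $\beta\in B$ with $\alpha+\beta\in C$.

**Lemma 3:** 3SUM reduces in randomized near-linear time to a grid instance of order $m=\Theta(n\log n)$. No false solution is created, and a given solution survives with probability at least $2/3$.

**Proof:** Choose a random prime $q\in[R,2R]$, where $R$ is a large constant times $n\log n$. In each set, keep one element from each occupied residue class. A nonzero difference of input integers has at most three prime factors in this range, which contains $\Omega(R/\log R)$ primes. A union bound over $3n$ differences gives the stated probability.

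Put $m=8q$. Map each integer $i$ of the first two sets to

$$\bigl(2q+(i\bmod q)+i/n^4\bigr)/m.$$

Map each integer $i$ of the third set to the two numbers

$$\bigl(4q+jq+(i\bmod q)+i/n^4\bigr)/m,\qquad j=0,1.$$

Comparing the integer and fractional parts of the numerators shows that solutions correspond. ■

### 6.2 The base points

Let $m$ be large, and put

$$\ell=\lceil\log^2m\rceil,\quad K=m\ell,\quad N=2m\ell^3,\quad s=\ell/N,\quad d=40/N,\quad L=ms=\frac1{2\ell^2}.$$

Let $w=N^{-C_0}$, where the constant $C_0$ is chosen last. The notation $O^*(\cdot)$ hides a power of $N$ whose exponent does not depend on $C_0$. For large $C_0$, an $O^*$ error is thus negligible beside any lower power of $w$ used below.

For $0\le k\le K$, let $X_k$ be the element of $C$ near $k/m$ if there is one, and $k/m$ otherwise. Put $X_{-k}=-X_k$. Call $k$ *active* if $k=0$ or $|X_k|\in C$. The *sites* are the points $(x_k,0,0)$, where

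$$x_k=LX_k=s\bigl(k+O(m^{-1/2})\bigr),\qquad |x_k|=O(1/\ell).$$

The *base* consists of $N$ points, with repetitions allowed for now:

- $M$ copies of each of $(\pm a,0,0)$;
- the points $(0,0,\pm1)$ and $(0,\pm\sqrt{1-2w},0)$;
- for each $|k|\le K$, a *ring* of four points $\bigl(x_k-d\xi_k,\ \pm d\sqrt{\tau_k},\ \pm d\sqrt{1-\xi_k^2-\tau_k}\bigr)$, where $|\xi_k|\le1/2$ and $1/8\le\tau_k\le3/8$;
- for each $-K\le j<K$, $\mu_j$ copies of $(t_j,0,0)$, where $x_j<t_j<x_{j+1}$.

Set $t_{-K-1}=-\infty$ and $t_K=\infty$. From now on, $S(c)$ is the sum of distances to the base points. Define

$$\rho(x)=\sqrt{1+x^2},\qquad G(x)=N\rho-\frac{N}{10\rho},\qquad \rho_k=\rho(x_k),\qquad W_k=\frac{N}{5\rho_k^2}.$$

Finally, put $\Lambda=\sum_{j=-K}^{K-1}|j+\tfrac12|^{-1}$, and define $\lambda=\Theta(\log m)$ by

$$1+\frac{\lambda+1/2}{5}=\frac{10}{9}+0.55\Lambda+\frac3{40}. \tag{8}$$

The next lemma prescribes the position, height, and sideways curvature of the wells.

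**Lemma 4:** Let $\delta_k=\delta_{-k}$ satisfy $|\delta_k|\le w^{1/2}$. The base can be chosen symmetric in each coordinate plane, with the following properties.

(a) $a=0.9+o(1)$ and $N-2M=o(N)$. Every base point is at distance at least $d$ from every site.

(b) If $|x|\le0.1$ and $t_{k-1}\le x\le t_k$, then

$$G(x)-S(x,0,0)\ge\delta_k+\tfrac N4(x-x_k)^2,$$

with equality at $x=x_k$.

(c) For $|k|\le m$,

$$\rho_kS_{yy}(x_k,0,0)=N+(\lambda+\tfrac12)W_k.$$

**Proof:** On the $x$-axis, ring $k$ contributes

$$R_k(x)=4\sqrt{(x-x_k)^2+2d\xi_k(x-x_k)+d^2}$$

to $S$. This does not depend on $\tau_k$. Put

$$g=G-2\rho-2\sqrt{1-2w+x^2}-\sum_kR_k.$$

Differentiation gives $0\le R_k''\le0.12N$ and $\int R_k''=8$. When $|x-x_k|\ge s/3$, it also gives $R_k''=O(d^2/|x-x_k|^3)$. So all rings except the nearest contribute $O(N/\ell^3)$ to $g''$. Since

$$G''=\frac N{\rho^3}+\frac{N(1-2x^2)}{10\rho^5},$$

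it follows that $g''\ge N/2$ for $|x|\le0.1$.

*Slopes.* Let $g_0$ denote $g$ with all $\xi_k=0$. Choose integers $\nu_k=-\nu_{-k}$ within $0.6$ of $g_0'(x_k)/2$. Since $R_k'(x_k)=4\xi_k$, the equations $g'(x_k)=2\nu_k$ read

$$4\xi_k=g_0'(x_k)-2\nu_k-\sum_{j\ne k}\bigl(R_j'(x_k;\xi_j)-R_j'(x_k;0)\bigr).$$

For $j\neq k$,

$$\frac{\partial R_j'(x_k)}{\partial\xi_j}=O\Bigl(\frac{d^2}{|x_k-x_j|^2}\Bigr)=O\Bigl(\frac1{\ell^2(k-j)^2}\Bigr).$$

These equations therefore define a contraction of the cube $|\xi_k|\le1/2$ in the maximum norm. Take its fixed point. Uniqueness gives $\xi_{-k}=-\xi_k$.

*Heights.* Define the lines

$$T_k(x)=g(x_k)-\delta_k+2\nu_k(x-x_k).$$

Let $\mu_j=\nu_{j+1}-\nu_j$, and let $t_j$ be the abscissa where $T_j$ and $T_{j+1}$ meet. With integrals taken over $[x_j,x_{j+1}]$,

$$2\mu_j=\int g'',\qquad 2\mu_jt_j=\int xg''+\delta_{j+1}-\delta_j.$$

The estimates above give $\int|g''-1.1N|=O(1)$ on this interval. Hence

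$$\mu_j=0.55\ell+O(1),\qquad t_j=s\bigl(j+\tfrac12+O(1/\ell)\bigr). \tag{9}$$

In particular, $T=\max_kT_k$ equals $T_k$ on $[t_{k-1},t_k]$. Comparing slopes shows that

$$T(x)=\sum_j\mu_j|x-t_j|+\kappa$$

for a constant $\kappa$. Setting $x=0$ gives $\kappa=0.9N+o(N)$.

The last three groups of base points have $4+4(2K+1)+2\nu_K$ members. This number is even and is $O(N/\ell)$. Choose $M$ to bring the total to $N$, and set $a=\kappa/(2M)$. Together with Eq. (9), this proves (a). For $|x|\le0.1$ it gives $G-S=g-T$, so (b) follows from $g''\ge N/2$.

*Curvatures.* A point $p$ at distance $\Delta$ from a site contributes $1/\Delta-p_y^2/\Delta^3$ to $S_{yy}$. At a site with $|k|\le m$, the contributions are as follows.

- The first two groups contribute $10N/9+o(N)$.
- Ring $k$ contributes $N(1-\tau_k)/10$.
- The other rings contribute $O(N\log K/\ell)=o(N)$.
- By Eq. (9), the last group contributes

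$$0.55N\bigl(1+O(1/\ell)\bigr)\sum_j|j+\tfrac12-k|^{-1}=0.55N\Lambda+o(N).$$

The last equality holds because the sum differs from $\Lambda$ by $O(m/K)$.

Fix $\tau_k=1/4$ for $|k|>m$. For $|k|\le m$, Eq. (8) and $\rho_k=1+O(\ell^{-4})$ turn (c) into $\tau_k=1/4+o(1)$. The right side is affine in the other $\tau_j$, with coefficients $O(\ell^{-3}|j-k|^{-3})$. This is a contraction of the cube $1/8\le\tau_k\le3/8$. Its unique fixed point is symmetric and gives (c), without affecting (a) or (b). ■

### 6.3 Encoding the sums

Put $\eta=w^{9/4}$, and apply Lemma 4 with

$$\delta_k=\begin{cases}w^{1/2},&k\text{ inactive},\\ \eta/2,&k=0,\\ -\lambda W_kw^2X_k^2/(8\rho_k),&\text{otherwise}.\end{cases} \tag{10}$$

Introduce the coordinates

$$U=\frac{x}{2L}+\frac yw,\qquad V=\frac x{2L}-\frac yw.$$

For consecutive elements $u<u'$ of $A^+=A\cup\{0,\pm5\}$, add the polar point with sign $+1$ and function

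$$h=\lambda w^2\bigl((u+u')U-uu'\bigr).$$

For $|U|\le5$, the maximum of these functions is

$$H_A=\lambda w^2\bigl(U^2+e_A(U)\bigr),$$

where $e_A(U)=(U-u)(u'-U)$ on $[u,u']$. Thus $e_A$ vanishes on $A^+$, and $e_A(U)\ge\operatorname{dist}(U,A^+)^2$.

Do the same with $B$, $V$, and sign $-1$, obtaining $H_B$ and $e_B$. All these polar points have $\zeta=1+O^*(w^2)$. For $|U|,|V|\le5$,

$$\frac{H_A+H_B}{2}=\lambda y^2+\frac{\lambda w^2x^2}{4L^2}+\frac{\lambda w^2}{2}(e_A+e_B). \tag{11}$$

The input is the base together with these polar points. Let $Q$ be the sum of the squared norms of the base points, and put

$$F_0=Q-4N/5=0.01N+o(N).$$

Write $[k=0]$ for 1 if $k=0$ and for 0 otherwise. A *match* is a triple $(\alpha,\beta,k)$ with $\alpha\in A\cup\{0\}$, $\beta\in B\cup\{0\}$, $k$ active, and $\alpha+\beta=X_k$. The matches are $(0,0,0)$ and those given by solutions.

**Lemma 5:**

(a) If $F(c)\le F_0+2\eta$, then there is a match $(\alpha,\beta,k)$ such that

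$$|c-(x_k,0,0)|=O^*(w^{1/2}),\qquad |U-\alpha|+|V-\beta|=O^*(w^{1/8}),$$

$$F(c)\ge F_0+\eta[k=0]-O^*(w^{5/2}).$$

(b) For every match, there is a center $c$ with $(U,V)=(\alpha,\beta)$ and

$$F(c)=F_0+\eta[k=0]+O^*(w^{5/2}).$$

**Proof:** Define $H$ by $r(c)^2=1+|c|^2+2H$, and put $v=\sqrt{y^2+z^2}$. The second group of base points gives

$$H\ge|z|,\qquad H\ge\sqrt{1-2w}\,|y|-w,\qquad\text{and so}\qquad v\le1.42(H+w). \tag{12}$$

The base has its centroid at the origin, so its contribution to $F$ is

$$\Phi(c,H)=Nr^2+N|c|^2+Q-2rS(c),\qquad r=\sqrt{1+|c|^2+2H}.$$

Thus $F\ge\Phi$. On the $x$-axis,

$$\varphi(x):=\Phi\bigl((x,0,0),0\bigr)=F_0+2\rho\bigl(G(x)-S(x,0,0)\bigr). \tag{13}$$

Assume that $F(c)\le F_0+2\eta$.

*Step 1: The center is near the origin.* Let $\Delta_\pm=r-|c\mp(a,0,0)|\ge0$. Then $\Delta_+^2+\Delta_-^2\le0.02+o(1)$, so $\Delta_\pm\le0.15$ and $\Delta_++\Delta_-\le0.201$. Also,

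$$0\le1-a^2+2H\pm2ax=r^2-|c\mp(a,0,0)|^2\le2r\Delta_\pm.$$

Averaging and subtracting give

$$1-a^2+2H\le0.201r,\qquad |x|\le0.084r.$$

By Eq. (12), $v\le0.15r$. Hence $r^2\le0.811+0.201r+0.03r^2$, which gives $r\le1.03$. Substituting back gives $|x|\le0.09$, $H\le0.01$, and $v\le0.015$.

*Step 2: The center is near an active site.* Put $S_0=S(x,0,0)$. Lemma 4(a) gives

$$S_0\le0.91N,\qquad S(c)-S_0\le Nv^2/1.6+o(N)v\le0.01Nv.$$

Therefore

$$\Phi-\varphi=(v^2+2H)\Bigl(N-\frac{2S_0}{r+\rho}\Bigr)+Nv^2-2r\bigl(S(c)-S_0\bigr)\ge0.15NH-0.03Nw.$$

By Lemma 4(b) and Eqs. (10) and (13), $\varphi\ge F_0-O^*(w^2)$. Hence $H\le w/4$ and $v\le2w$, which implies $|U|,|V|\le3$ once $x$ is near an active site. The displayed inequality also gives $\varphi\le F_0+O^*(w)$. By Lemma 4(b), the index $k$ of the interval containing $x$ is active, and $|x-x_k|=O^*(w^{1/2})$.

*Step 3: Expansion at the site.* Within distance $d/2$ of the site, the derivatives of $\Phi$ up to third order are $O^*(1)$. At the site, with $H=0$, Lemma 4(b) and (c) give

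$$\Phi_H=2N-2S/\rho_k=W_k+O^*(w^2),$$

$$\tfrac12\Phi_{yy}=\tfrac12\Phi_H+N-\rho_kS_{yy}=-\lambda W_k+O^*(w^2).$$

The function $\Phi$ is even in $y$ and in $z$. For $|y|\le2w$, $|z|\le H\le w$, and $|x-x_k|=O^*(w^{1/2})$, Taylor's theorem thus gives

$$\Phi=\varphi(x)+\bigl(W_k+O^*(w^{1/2})\bigr)H-\lambda W_ky^2+O^*(w^{5/2}). \tag{14}$$

It follows that $H$ and $z$ are $O^*(w^2)$. By Eq. (2),

$$H\ge\max(H_A+z,\ H_B-z)-O^*(w^4)\ge\tfrac12(H_A+H_B)-O^*(w^4).$$

Insert this and Eq. (11) into Eq. (14), and use $\varphi(x)\ge F_0+2\rho_k\delta_k-O^*(w^{5/2})$. The terms in $y^2$ cancel. By Eq. (10), so do the terms in $X_k^2$. What remains is

$$F(c)\ge F_0+\eta[k=0]+\tfrac12\lambda W_kw^2(e_A+e_B)-O^*(w^{5/2}).$$

Consequently $e_A+e_B=O^*(w^{1/4})$. So $U$ and $V$ are within $O^*(w^{1/8})$ of some $\alpha\in A\cup\{0\}$ and $\beta\in B\cup\{0\}$. Since $U+V=x/L$,

$$|\alpha+\beta-X_k|=O^*(w^{1/8})<m^{-5}.$$

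This difference must be zero, which proves (a).

For (b), take $x=x_k$, $y=w(\alpha-\beta)/2$, and $z=(H_B-H_A)/2$. Then $(U,V)=(\alpha,\beta)$ and $e_A=e_B=0$. Enclosing the polar points requires $H=(H_A+H_B)/2+O^*(w^4)$. The points $(0,0,\pm1)$ require only $H\ge|z|$, and $|z|\le(H_A+H_B)/2$. The other base points are enclosed already at $H=0$.

Each polar point is within $O^*(w^2)$ of this sphere, so $F=\Phi+O^*(w^4)$. Equation (14), with the same cancellations, proves (b). ■

### 6.4 Completing the reduction

**Proof of Theorem 3:** By Lemma 5, the set $\{F\le F_0+2\eta\}$ is nonempty and bounded, so the minimum is attained. The optimal radius is $1+o(1)$, by Step 2 above. Consider any $c$ with $F(c)\le\min F+\eta/2$.

- If there is no solution, the only match is $(0,0,0)$. Hence $\min F=F_0+\eta+o(\eta)$ and $|c|=O^*(w^{1/2})$.
- If there is a solution, then $\min F\le F_0+o(\eta)$, which excludes $k=0$. Hence $x\ge L/2-O^*(w^{1/2})$.

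Comparing $x$ with $L/4$ decides the instance. Since $n'=N+O(m)$ and $L=\Theta(1/\log^4n')$, an error of $1/\log^5n'$ does not affect this comparison.

Moving every input point by at most $w^4$ changes $F$ by $O^*(w^4)$, uniformly in $c$. The points can therefore be made distinct, with $O(\log n)$-bit coordinates. The conclusions remain valid with tolerance $\eta/4$, so $C_1=3C_0$ suffices.

It remains to compute the base quickly. Each contraction in Lemma 4 needs $O(\log N)$ iterations. All subsequent errors are amplified by at most $O^*(1)$, so $O(\log N)$-bit arithmetic suffices. The only costly step is to evaluate, at every site, sums with one term for each ring or each $t_j$.

These sums can be evaluated as in [8]. Each term is an algebraic function of $x$ whose complex singularities lie within $s$ of its own site. Group the sites into dyadic blocks, and give a block of $i$ sites the length $is$. Assign each term to the maximal blocks that lie at least three of their own lengths from its site. There are $O(1)$ such blocks per level, and $O(1)$ sites remain for direct evaluation.

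On each assigned block, a Taylor polynomial of degree $O(\log N)$ gives the required accuracy. Add the polynomials on each block and evaluate the sums at its sites. The total time is $N(\log N)^{O(1)}$. ■

The construction also shows that nearly quadratically many local minima can be almost tied with the global one.

**Corollary:** For every fixed $\gamma>0$ and infinitely many $n$, there are $n$ points whose circumscribing sphere fit has $\Omega(n^2/\log^{12}n)$ local minima, all with radius $1+o(1)$ and with values within $n^{-\gamma}$ of the global minimum.

**Proof:** Let $m$ be divisible by 8, and let $A,B,C$ contain all multiples of $1/m$ in their intervals. There are $(m/8)^2$ solutions. By Lemma 5, the compact set $\{F\le F_0+\eta/2\}$ splits into disjoint nonempty compact pieces, one for each solution. Each piece contains a local minimum whose value is within $\eta$ of $\min F$. Since $n=\Theta(m\log^6m)$, it remains only to take $C_0$ large. ■

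## 7. Summary and Concluding Remarks

The two-contact condition of [1] leaves one, two, and three free parameters for circles, spheres, and cylinders. This paper showed that each remaining parameter can contribute a factor of order $n$ to the number of strict local minima. For circles and spheres, no local optimality condition can reduce the worst-case number of contact sets by more than a constant factor. For spheres, the global optimum can be approximated to inverse-polynomial accuracy in nearly quadratic time. In the circumscribing case, the exponent cannot be brought below that of randomized 3SUM.

These are worst-case results. The minima in Section 4 are only claimed to be local, and the inputs in Section 6 include points near the center. Faster methods may well apply to well-distributed measurements of nearly perfect parts.

Three questions are left open: whether the cubic count for cylinders is tight, whether the reduction extends to inscribing spheres, and whether either sphere fit can be computed to inverse-polynomial accuracy in truly subquadratic time.

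## References

[1] Shakarji, C.M. and Srinivasan, V., Optimality conditions for constrained least-squares fitting of circles, cylinders, and spheres to establish datums, ASME DETC2017-67143, 2017. Journal version: doi:10.1115/1.4039583.

[2] Shakarji, C.M. and Srinivasan, V., On algorithms and heuristics for constrained least-squares fitting of circles and spheres to support standards, ASME Journal of Computing and Information Science in Engineering, 19(3), 2019.

[3] Megiddo, N., Linear programming in linear time when the dimension is fixed, Journal of the ACM, 31(1), 1984.

[4] Chernov, N. and Lesort, C., Least squares fitting of circles and lines, arXiv:cs/0301001, 2003.

[5] Har-Peled, S., How to get close to the median shape, Symposium on Computational Geometry, 2006; arXiv:2601.12529.

[6] Edelsbrunner, H. and Pach, J., Maximum Betti numbers of Čech complexes, Symposium on Computational Geometry, 2024.

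[7] Edelsbrunner, H., Algorithms in Combinatorial Geometry, Springer, 1987.

[8] Greengard, L. and Rokhlin, V., A fast algorithm for particle simulations, Journal of Computational Physics, 73(2), 1987.

[9] Gajentaan, A. and Overmars, M.H., On a class of $O(n^2)$ problems in computational geometry, Computational Geometry, 5(3), 1995.

[10] Pătraşcu, M., Towards polynomial lower bounds for dynamic problems, ACM Symposium on Theory of Computing, 2010.

[11] Blank, L., Bringmann, K., Chalermsook, P., Karthik C.S., Kolbe, B., Le, H., and van Wordragen, G., Fine-grained complexity of continuous Euclidean $k$-center, arXiv:2603.28265, 2026.

[12] Fischer, N., Beyond 3SUM-hardness for geometric problems, arXiv:2610.32162, 2026.

[13] Basu, S., Pollack, R., and Roy, M.-F., Algorithms in Real Algebraic Geometry, 2nd Edition, Springer, 2006.
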